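# A Worst-Case Analysis of Convex Polygon Cuts and Branching for Minimum Weight Triangulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the bound in the branch-and-cut method of Kyoda, Imai, Takeuchi and Tajima can fall below the weight of a minimum weight triangulation of $n$ planar points in general position. The method has a variable for each edge, and uses dominance, clique, odd-cycle and convex polygon cuts. With all these cuts, the worst-case ratio is $\Theta(\log n)$. If we add every inequality that is valid for all triangulations and involves at most $k$ points, the ratio becomes $\Theta(\log(2n/k))$. If instead we branch on edge variables, using the best tree with at most $2^m$ leaves, it becomes $\Theta(\log(2n/m))$. Here $1\le k,m\le n$. The lower bounds hold even for convex polygons. The upper bound for branching uses a recent result of Azizeddin, Mahmoudkhan and Mohammadkhani.

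## 1 Introduction

Let $S$ be a set of $n\ge3$ points in the plane, no three on a line. A triangulation of $S$ is a maximal set of non-crossing segments, called edges, between points of $S$. A minimum weight triangulation (MWT) is one of least total length. Dynamic programming finds an MWT of a convex polygon in $O(n^3)$ time [12], while the general problem is NP-hard [15].

Much is known about approximation. Plaisted and Hong [16] achieved the ratio $O(\log n)$, and Levcopoulos and Krznaric [14] a large constant. Raghvendra and Wessels [17] lowered the constant to 21, and Azizeddin, Mahmoudkhan and Mohammadkhani [4] recently lowered it to 4.575. There is also a quasi-polynomial approximation scheme [18].

Exact computation usually starts with geometric tests that fix or exclude edges [11]. What remains can be given to an integer program, and two kinds have been studied. The first has a variable for each empty triangle [7], and Yousefi and Young [19] proved that its relaxation has a constant integrality gap. The second has a variable for each edge. Kyoda, Imai, Takeuchi and Tajima [13] built a branch-and-cut method on it, with three general families of cuts for independent sets and a geometric one, the convex polygon cut. They observed that these cuts can leave a fractional optimum, and it is noted in [19] that the edge-based programs have unbounded gaps. We know of no earlier nontrivial upper bound on this gap, and of no analysis of the branching.

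In this paper, we determine the order of the gap. With all four families it is $\Theta(\log n)$. The convex polygon cuts are responsible for the upper bound, and those coming from axis-parallel rectangles suffice.

We then measure the two natural remedies. One is to discover more cuts on small sets of points, as has been done for the traveling salesman problem (TSP) [2]. With all valid inequalities on at most $k$ points, the gap is $\Theta(\log(2n/k))$. The other is to branch on edge variables. With the best tree of at most $2^m$ leaves, the gap is $\Theta(\log(2n/m))$. Using both together still leaves $\Omega(\log(2n/(km)))$ when $km\le n$. Thus the method of [13] needs $2^{\Omega(n)}$ nodes in the worst case to certify any constant factor, even on convex polygons. These results concern the cutting and branching. Geometric preprocessing is not part of our model, and we claim no new approximation ratio for MWT.

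Comparing families of cuts by their worst-case effect follows Goemans' work on the TSP [10]. We borrow random shifts and random scales from [3, 9], and the counting of long edges scale by scale from [4, 17]. That triangulating a convex polygon can cost a logarithmic multiple of its perimeter is well known (see [8]). Independent copies of a gadget are a standard way to force large trees (see, e.g., [5]).

## 2 Problem formulation

For $V\subseteq S$, let $E(V)$ be the set of edges with both ends in $V$, and $\mathrm{CH}(V)$ the set of sides of its convex hull. Every plane graph on $V$ extends to a triangulation of $V$. All these triangulations have the same number $f(V)\le 3|V|$ of edges, where $f(V)=0$ for $|V|\le1$ and $f(V)=1$ for $|V|=2$.

For a vector $x$ indexed by the edges, write $x(A)=\sum_{e\in A}x_e$ and $W(x)=\sum_e|e|\,x_e$. We identify a set of edges with its incidence vector, and write $\mathrm{mwt}(S)$ for the weight of an MWT. The symbol $\log$ denotes the binary logarithm. The basic linear program (LP) is

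$$\min\{\,W(x)\mid 0\le x\le1,\quad x_e+x_{e'}\le1\ \ (e,e'\text{ cross}),\quad x(E(S))=f(S)\,\}.$$

### 2.1 Cutting planes

Call $V$ a *convex subset* if it is the intersection of $S$ with a convex region. The cuts of [13] are as follows.

- *Dominance cut:* $x_e+\sum_{e'\text{ crosses }e}x_{e'}\ge1$ for each edge $e$.
- *Clique cut:* $x(C)\le1$ for each set $C$ of pairwise crossing edges.
- *Odd-cycle cut:* $x(C)\le j$ for each cyclic sequence $C$ of $2j+1$ edges in which consecutive edges cross.
- *Convex polygon cut:* $x(E(V)\setminus\mathrm{CH}(V))\le f(V)-|\mathrm{CH}(V)|$ for each convex subset $V$ with $|V|\ge3$.

Define the *deficiency* $d(V)=f(V)-x(E(V))$. The basic constraints and the convex polygon cuts give

$$d(S)=0,\qquad d(V)\ge0\quad\text{for every convex subset }V.\tag{1}$$

A *$k$-point cut* is any linear inequality that holds for all triangulations of $S$ and involves only edges of $E(V)$, for some $V$ with $|V|\le k$. A vector $x$ satisfies all $k$-point cuts if and only if, for each such $V$, it agrees on $E(V)$ with a convex combination of triangulations of $S$.

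Let $P_k(S)$ be the polytope given by the basic constraints, the four families above, and all $k$-point cuts. Thus $P_1(S)$ is the relaxation of [13] with all its cuts present.

### 2.2 Branching trees

A *branching tree* is a binary tree in which each internal node selects an edge $e$ and imposes $x_e=0$ on one child and $x_e=1$ on the other. The value of a leaf is the minimum of $W(x)$ over those $x\in P_k(S)$ that satisfy the equations on its path, or $\infty$ if there are none. The *bound* of the tree is the least value of a leaf. A branch-and-cut run that has built this tree, using any of these cuts, has an LP bound no larger than this number.

Let $B_{k,m}(S)$ be the largest bound of a tree with at most $2^m$ leaves. We study the gap

$$\gamma(n,k,m)=\sup_{|S|=n}\frac{\mathrm{mwt}(S)}{B_{k,m}(S)}\ \ge 1.$$

For $m=0$ this is the integrality gap of $P_k$.

## 3 Rounding with convex polygon cuts

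### 3.1 Merging triangulations

A *hierarchy* is a rooted tree of convex subsets in which the children of each node partition it and have pairwise disjoint convex hulls. An edge is *separated* if its ends lie in different leaves. For such an edge, let $D(e)$ be the diameter of the smallest node containing both ends. For an edge within a leaf, put $D(e)=|e|$.

**Lemma 1.** *Let $x\in P_k(S)$. For every hierarchy with root $S$ whose leaves have at most $k$ points, $\mathrm{mwt}(S)\le\sum_e x_eD(e)$.*

*Proof.* We show, from the leaves upward, that each node $V$ has a triangulation of weight at most

$$\sum_{e\in E(V)}x_eD(e)+d(V)\operatorname{diam}V.\tag{2}$$

At a leaf, $x$ restricted to $E(V)$ is a convex combination of plane graphs $G$ on $V$. Complete each with $f(V)-|G|$ edges. The average weight of the resulting triangulations is at most (2).

Let $V$ have children $V_1,\dots,V_r$, and let $A$ be the set of edges joining different children. The triangulations of the children together form a plane graph. The number of edges needed to complete it is

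$$f(V)-\sum_i f(V_i)=x(A)+d(V)-\sum_i d(V_i),$$

and each has length at most $\operatorname{diam}V$. The total weight is therefore at most (2) plus $\sum_i d(V_i)(\operatorname{diam}V_i-\operatorname{diam}V)$. By (1) this last sum is nonpositive. At the root, $d(S)=0$. ∎

### 3.2 Halving a point set

The next lemma halves the number of points at constant cost, however unevenly they are spread.

**Lemma 2.** *Every convex subset $V$ with $|V|\ge2$ is the root of a random hierarchy whose leaves have at most $|V|/2$ points, such that for each $e\in E(V)$*

$$\mathbb E\bigl[D(e)\cdot\mathbf 1\{e\text{ is separated}\}\bigr]\le 11|e|.$$

*Proof.* Put the origin at the coordinatewise median of $V$, so that at most $|V|/2$ points lie strictly on any one side of an axis. Choose $\theta$ uniformly in $[0,1)$. For $j\in\mathbb Z$ let $r_j=3^{\theta-j}$ and $V_j=V\cap[-r_j,r_j]^2$. These sets decrease from $V$ to a set of at most one point.

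Split $V_j$ by the two vertical lines at $\pm r_{j+1}$, and split the middle part by the two horizontal lines at $\pm r_{j+1}$. This gives $V_{j+1}$ and four outer parts. Make the outer parts leaves, and discard empty sets and repetitions. Each outer part lies strictly on one side of an axis, so all leaves have at most $|V|/2$ points.

Let $\phi(r)$ count how many of the four lines at $\pm r$ meet $e$. Then $\int_0^\infty\phi(r)\,dr$ is the $\ell_1$-length of $e$, which is at most $\sqrt2|e|$. If $e$ is separated when $V_j$ is split, then $\phi(r_{j+1})\ge1$ and $D(e)\le6\sqrt2\,r_{j+1}$. The expectation is therefore at most

$$\mathbb E\sum_j6\sqrt2\,r_j\phi(r_j)=\frac{6\sqrt2}{\ln3}\int_0^\infty\phi(r)\,dr\le\frac{12}{\ln 3}|e|<11|e|.\qquad∎$$

**Theorem 3.** *For $1\le k\le n$ and every $x\in P_k(S)$,*

$$\mathrm{mwt}(S)\le\bigl(1+11\lceil\log(n/k)\rceil\bigr)W(x).$$

*Proof.* Start from $S$, and in each round apply Lemma 2 to every leaf with more than $k$ points. After $\lceil\log(n/k)\rceil$ rounds no such leaf remains. Each round contributes at most $11|e|$ to $\mathbb E\,D(e)$, and the event that $e$ is never separated contributes at most $|e|$. Now apply Lemma 1. ∎

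For $k=1$ the proof uses only $x\ge0$ and the conditions (1) for the $O(n^4)$ subsets cut out by axis-parallel rectangles.

## 4 Branching for long edges

We next construct a small tree that forces the long edges to appear. The convex polygon cuts will account for the short ones.

### 4.1 Counting long edges

Let $L_T(t)$ be the number of edges longer than $t$ in a triangulation $T$, so that $W(T)=\int_0^\infty L_T(t)\,dt$. Put $\nu(t)=\min_T L_T(t)$. We use the following result from the preprint [4], which refines the method of [17]. Nothing in Sections 3 or 5 depends on it, except the upper bound in Corollary 12(b).

**Theorem 4** ([4, Lemmas 5, 12 and 14]). *Let $\lambda=1+\sqrt3$ and $\delta=\sqrt3/2$. Suppose $A$ is maximal among the plane graphs on $S$ whose edges have length at most $R$. Then $A$ extends to a plane graph whose edges have length at most $\lambda R$, and which has at least as many edges as any plane graph on $S$ whose edges are shorter than $\delta R$.*

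**Lemma 5.** (a) $\mathrm{mwt}(S)\le9\int_0^\infty\nu(t)\,dt$. (b) *For every $x\in P_1(S)$ and $t>0$, $\nu(t)\le2W(x)/t$.*

*Proof.* (a) This is the argument of [4, 17]. Let $R_i=\lambda^iR_0$, where $\delta R_0$ is the shortest distance in $S$. Start with the empty graph. For $i=0,1,\dots$, extend the current graph to a maximal one for the radius $R_i$, and then to the graph $X_i$ of Theorem 4. The process reaches a triangulation $A$.

If $\delta R_{i-1}\le t<\delta R_i$, then $X_i$ has at least $f(S)-\nu(t)$ edges, none longer than $\lambda^2t/\delta<9t$. Hence $L_A(9t)\le\nu(t)$. This also holds for $t<\delta R_0$, where $\nu(t)=f(S)$. Integrating over $t$ proves (a).

(b) Take a randomly shifted square grid of side $t/\sqrt2$. Triangulate the set $V$ of points in each cell, and complete the union to a triangulation of $S$. Only the $f(S)-\sum_Vf(V)$ added edges can be longer than $t$. By (1), their number is at most the total value under $x$ of the edges joining different cells. An edge $e$ joins different cells with probability at most $2|e|/t$. ∎

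### 4.2 Strategy for branching

We describe a tree as a procedure that *queries* edges. A query branches on the edge, unless its value is already known because it is fixed or crosses an edge fixed to 1. The procedure stops as soon as the LP over $P_1(S)$ becomes infeasible. The edges fixed to 1 therefore always form a plane graph.

**Lemma 6.** *Suppose $ab$ is fixed to 1. Let $H$ be an open half-plane bounded by the line $ab$ and containing a point of $S$. There is a procedure that fixes at most three more edges to 1, and that ends either in infeasibility or with an empty triangle $abc$, $c\in H$, whose sides are all fixed to 1.*

*Proof.* Let $r$ be the open ray from $a$ pointing away from $b$. Query the edges meeting $r$, in order of the distance from $a$ to the meeting point, until one has value 1. If this edge is $uv$, with $u\in H$, and it meets $r$ at $y$, let $\Delta$ be the triangle $ayu$. If there is no such edge, let $\Delta$ be the closure of $H$.

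Choose $p\in S\cap H\cap\Delta$ to minimize the angle between $r$ and $ap$. The part of $\Delta$ between $r$ and the ray $ap$ contains no point of $S$ except $a$ and $p$. An edge crossing $ap$ enters this part and must leave it again. It therefore crosses $uv$ or is one of the edges just found to be 0. The dominance cut gives $x_{ap}=1$.

Next query the edges $ac$ with $c\in H$, in increasing order of the angle $bac$, until one has value 1. Since $x_{ap}=1$ is forced, this succeeds unless the LP becomes infeasible.

Suppose the triangle $abc$ has points of $S$ inside, and let $p'$ be one farthest from the line $bc$. Then $ap'$ was found to be 0. Follow any edge crossing $ap'$ in a direction in which its distance from the line $bc$ does not decrease. It cannot end inside the triangle, so it crosses $ab$ or $ac$ and has value 0. The dominance cut of $ap'$ is violated.

Hence $abc$ is empty if the LP is still feasible. An edge crossing $bc$ then crosses $ab$ or $ac$, or it ends at $a$ and was found to be 0. The dominance cut gives $x_{bc}=1$, and we finish by querying $bc$. ∎

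We need one property of constrained Delaunay triangulations [6, Chapter 2]. Every plane graph $F$ on $S$ extends to a triangulation $T_F$ in which each edge $g\notin F\cup\mathrm{CH}(S)$ is a chord of a circle enclosing no point of $S$ visible from the relative interior of $g$. Visibility is blocked only by crossing an edge of $F$. In particular, one of the two open half-disks with diameter $g$ contains no such point.

**Lemma 7.** *For every integer $q\ge1$ there is a branching tree with at most $4q$ edges fixed to 1 on each path, whose bound over $P_1(S)$ is at least $\int_{2\tau}^\infty\nu(t)\,dt$, where $\tau=2\,\mathrm{mwt}(S)/q$.*

*Proof.* The procedure runs for at most $q$ rounds. Let $F$ be the set of edges fixed to 1 at the start of a round. If $F$ contains every edge of $T_F$ longer than $2\tau$, stop. The value of this leaf is at least

$$W(F)\ge\int_{2\tau}^\infty L_{T_F}(t)\,dt\ge\int_{2\tau}^\infty\nu(t)\,dt.$$

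Otherwise take $g\in T_F\setminus F$ with $|g|>2\tau$, and let $o$ be its midpoint. Query the edges crossing $g$, in order of the distance from $o$ to the crossing point, until one has value 1.

If none has value 1, the dominance cut gives $x_g=1$. Query $g$, and apply Lemma 6 to obtain a triangle with side $g$.

If $ab$ has value 1, then $ab\notin F$, because it crosses $g$. Apply Lemma 6 to $ab$ and a half-plane whose closure contains $o$. The resulting triangle $abc$ contains $o$, since otherwise $ac$ or $bc$ would cross $g$ nearer to $o$ than $ab$ does. The points $a$ and $b$ lie on opposite sides of $g$, and both are visible from $ab\cap g$. By the half-disk property, one of them is at distance at least $|g|/2>\tau$ from $o$. Hence $abc$ has a side longer than $\tau$.

In both cases the round fixes at most four edges to 1. Unless the LP becomes infeasible, it produces a new empty triangle, with all sides fixed to 1 and some side longer than $\tau$. An edge of a plane graph belongs to at most two empty triangles of that graph. After $q$ rounds the fixed edges therefore weigh more than $q\tau/2=\mathrm{mwt}(S)\ge\int_0^\infty\nu(t)\,dt$. ∎

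**Theorem 8.** *For $1\le m\le n$, $\gamma(n,1,m)=O(\log(2n/m))$.*

*Proof.* Let $q=\lfloor m^2/(2^{15}n)\rfloor$. If $q=0$, then $n<2^{15}(n/m)^2$ and Theorem 3 suffices. Otherwise take the tree of Lemma 7 and put $s=8q\le n$.

Different leaves have different sets of edges fixed to 1, and each such set is a plane graph on some $s$ points. A set of $s$ points has at most $10^{13s}$ plane graphs [1]. The logarithm of the number of leaves is thus at most

$$\log\left(\binom ns10^{13s}\right)\le s\left(47+\log\frac ns\right)\le49\sqrt{ns}\le m.$$

Let $B$ be the bound of the tree. Lemma 5(b) gives $\nu(t)\le2B/t$, and always $\nu(t)\le3n$. Split the integral of Lemma 5(a) at $\mathrm{mwt}(S)/(54n)$ and at $2\tau$. This gives

$$\mathrm{mwt}(S)\le9\left(\frac{\mathrm{mwt}(S)}{18}+2B\ln\frac{216n}{q}+B\right).$$

Hence $\mathrm{mwt}(S)/B\le18+36\ln(216n/q)$. Finally, $n/q\le2^{16}(n/m)^2$. ∎

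## 5 Hard convex polygons

When $S$ is in convex position, all its subsets are convex subsets. The convex polygon cut for $V$ then says that the diagonals of the polygon $V$ have total value at most $|V|-3$.

### 5.1 A fractional solution with short diagonals

Let $Q$ be a convex $N$-gon with vertices indexed modulo $N$, where $N\ge18$. A chord $(i,i+l)$ with $l\le N/2$ has *span* $l$. The *flat solution* $z$ has value 1 on the sides and

$$z_{i,i+l}=\Bigl(1-\frac3N\Bigr)p_l,\qquad(p_2,p_3,p_4,p_5)=(0.3,\,0.3,\,0.2,\,0.2).$$

It is 0 on all other diagonals. A chord is no longer than the boundary path it spans, so the diagonals contribute to $W(z)$ at most $\sum_l lp_l=3.3$ times the perimeter.

**Lemma 9.** *The flat solution belongs to $P_1(Q)$.*

*Proof.* Its total value is $2N-3=f(Q)$. The sides are uncrossed and each diagonal has value at most $1/3$. This gives the crossing constraints and the odd-cycle cuts. Among $s$ pairwise crossing diagonals, each has span at least $s$. Since $p_l\le1/l$, the clique cuts hold.

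A diagonal $(i,j)$ with $2\le j-i\le N/2$ is crossed by the eight distinct chords $(i+1-l,i+1)$ and $(j-1,j-1+l)$, $2\le l\le5$. Their total value is $2(1-3/N)\ge1$, which gives the dominance cuts.

For the convex polygon cuts, let $|V|=v\ge4$. Direct each diagonal of positive value from $i$ to $i+l$, where $l\le5$. The *gaps* of $V$ are the index differences between its cyclically consecutive points.

Suppose some gap is at least 6, and list $V$ as $u_1,\dots,u_v$ starting after that gap. No directed chord passes over the gap. A diagonal of $V$ entering $u_j$ therefore comes from one of $u_1,\dots,u_{j-2}$. The value entering $u_1$ and $u_2$ is 0. It is at most $0.3$ for $u_3$, at most $0.6$ for $u_4$, and at most 1 for each other point. The sum is below $v-3$.

Suppose instead that all gaps are at most 5. If $u\in V$ is followed by a gap $g$, then the chords of span $2,\dots,g$ leaving $u$ are not diagonals of $V$. Every $p_l$ is at least $1/5$, and the numbers $g-1$ sum to $N-v$. So the diagonals of $V$ have total value at most

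$$\Bigl(1-\frac3N\Bigr)\Bigl(v-\frac{N-v}5\Bigr)=v-3-\frac{(N-v)(N-18)}{5N}\le v-3.\qquad∎$$

**Lemma 10.** *Let $S$ be in convex position, and let a plane graph dissect its convex hull into triangles and polygons $Q$ with at least 18 vertices. Let $x$ be 1 on this graph, the flat solution inside each $Q$, and 0 elsewhere. Then $x\in P_1(S)$.*

*Proof.* The total value is $f(S)$. Two crossing edges of positive value are diagonals of the same $Q$, so the crossing constraints and the clique cuts follow from Lemma 9. An odd cycle either has all values at most $1/3$, or contains an edge of value 1 and hence an edge of value 0. In the second case, delete the latter and group the rest into crossing pairs. An edge outside the graph either crosses the graph or is a diagonal of some $Q$, which gives the dominance cuts.

Given $V$, form a plane graph $G$ from the edges of value 1 in $E(V)$ and a triangulation of each $V\cap Q$. The diagonals of $V\cap Q$ are diagonals of $V$. By Lemma 9, their total value is at most the number of them that lie in $G$. Every other edge of positive value in $E(V)$ belongs to $G$. Hence the diagonals of $V$ have total value at most the number of diagonals in $G$, which is at most $|V|-3$. ∎

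### 5.2 Hiding the flat solution in clusters

To protect the flat solution from $k$-point cuts, we draw each vertex of $Q$ at random from a large cluster. To protect it from branching, we place many copies in one long polygon.

**Theorem 11.** *Let $k,m\ge1$ and $h\ge9$ be integers with $16kmh^3\le n$. There is a set $S$ of $n$ points in convex position such that*

$$\mathrm{mwt}(S)\ge\frac{\ln h}{40}\,B_{k,m}(S).$$

*Proof.* **The point set.** Put $b=mh^2$ and $N=2h$. Take the $2bh$ *sites* $(i,0)$ and $(i,h)$, $1\le i\le bh$. Within distance $\varepsilon$ of each site, place a cluster of at least $8k$ points, using $n$ points in all. Put the two rows on arcs that bulge slightly outward, so that $S$ is in convex position and each cluster is consecutive on the boundary.

We measure every edge by the distance between the sites of its ends. This changes the weight of a feasible vector by at most $6n\varepsilon$. The estimates (3) and (4) below have slack independent of $\varepsilon$ and of the tree, so they hold for the true lengths when $\varepsilon$ is small.

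**The optimum.** Let $T$ be a triangulation and $1<t<h$. Its edges of length at most $t$ stay within a row. Viewed as intervals of the row, the maximal ones form a path from one end of the row to the other, with at least $(bh-1)/t$ edges.

The two paths and the two vertical sides of $S$ bound a polygon with at least $2(bh-1)/t+2$ vertices. Its diagonals in $T$, and its two vertical sides, are longer than $t$. Thus $L_T(t)\ge2(bh-1)/t$, and

$$\mathrm{mwt}(S)\ge2(bh-1)\ln h>bh\ln h.\tag{3}$$

**Blocks and centers.** Divide the columns of sites into $b$ consecutive groups of $h$. The points of one group form a *block*, a convex polygon with clusters $C_1,\dots,C_N$ in cyclic order. The *frame* consists of the sides of $S$, the sides of the blocks, and one diagonal of each quadrilateral between consecutive blocks. It weighs less than $6bh$.

In a block, choose a *center* $c_i\in C_i$ for each $i$, independently and uniformly among all points of $C_i$ except the first $2k$ and the last $2k$. Each point is a center with probability at most $1/(4k)$. Let $Q(c)$ be the polygon of the centers. Its perimeter is less than $4h$.

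Let $G(c)$ consist of the diagonals of the block that join $c_i$ to a point of $C_i$, to the first point of $C_{i+1}$, or to $c_{i+1}$, for some $i$. They triangulate the part of the block outside $Q(c)$, and weigh less than $8h$. We fill $Q(c)$ in two ways.

- $X(c)$ is $G(c)$ together with the flat solution on the diagonals of $Q(c)$. It weighs less than $22h$.
- $T(c,i)$ is $G(c)$ together with the diagonals of $Q(c)$ at $c_i$. It weighs less than $4h^2$.

Every diagonal used by $X(c)$ or $T(c,i)$ has a center as an endpoint.

**A cheap leaf.** Take any tree with at most $2^m$ leaves. Form a random triangulation from the frame and an independent $T(c,i)$ in each block, with $i$ uniform in $\{1,\dots,N\}$. It reaches some leaf with probability at least $2^{-m}$. This probability equals $\prod_j\pi_j$, where $\pi_j$ is the probability of satisfying the leaf's equations on the diagonals of block $j$.

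Call block $j$ *spoiled* if $\pi_j<1-1/(2N)$. At most $2Nm\ln2<3hm$ blocks are spoiled.

Consider an unspoiled block. A given diagonal lies in $T(c,i)$ with probability at most $1/2$, so none is fixed to 1. Call $c$ *free* if no edge of $G(c)$ and no diagonal of $Q(c)$ is fixed to 0. If $c$ is not free, then $T(c,i)$ violates an equation for at least one of the $N$ values of $i$. Hence $c$ is free with probability at least $1/2$.

Define $x$ to be 1 on the frame and $\mathbb E[X(c)\mid c\text{ free}]$ in each unspoiled block. In each spoiled block use some $T(c,i)$ that satisfies the equations. All other edges get 0. Then $x$ satisfies the equations of the leaf. It belongs to $P_1(S)$ by Lemma 10 and convexity, and

$$W(x)<6bh+22bh+3hm\cdot4h^2=40bh.\tag{4}$$

**The $k$-point cuts.** It remains to show that $x\in P_k(S)$. Given $V$ with $|V|\le k$, we construct a random triangulation of $S$ whose expectation agrees with $x$ on $E(V)$. It contains the frame and copies $x$ in the spoiled blocks, so we need only treat one unspoiled block. Assume $V$ lies in this block, and condition on $c$ being free from now on. A point $u$ is then a center with some probability $q_u\le1/(2k)$.

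Select at most one point of $V$, taking $u$ with probability $q_u$. If none is selected, triangulate the block by a fan from a point outside $V$. If $u$ is selected, sample $c$ conditioned on $u$ being a center, say $u=c_i$. For each $v\in V$ such that $uv$ is a diagonal of the block, put $v$ in a set $A$ with probability $X(c)_{uv}$ if $v$ is not a center, and $X(c)_{uv}/2$ if it is. Draw the diagonals $uv$, $v\in A$.

Every diagonal used by $X(c)$ has one or two centers as endpoints, and we have divided its value equally among them. So each diagonal $e\in E(V)$ is drawn with probability exactly $x_e$. We must complete the triangulation without using another diagonal from $E(V)$.

The drawn diagonals cut the block into polygons $(u,v,\dots,v')$. Suppose one of them is not a triangle, and let $R$ be its nonempty run of vertices strictly between $v$ and $v'$. We claim that $R$ has a point outside $V$.

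If $R$ meets $C_i$, this holds because $A$ contains all of $V\cap C_i$ except $u$ and its two neighbors. Otherwise $R$ is a maximal run of the block's boundary avoiding $C_i\cup A$. Outside $C_i$, the set $A$ contains only centers and possibly the first point of $C_{i+1}$. Each center has at least $2k$ points of its cluster on either side, so $|R|\ge2k-1>|V\setminus\{u\}|$. This proves the claim.

Triangulate each such polygon by a fan from a point of $R\setminus V$. This adds no edge of $E(V)$. Thus $x\in P_k(S)$, and (3) and (4) give the theorem. ∎

**Corollary 12.** *Let $1\le k,m\le n$. With absolute implied constants:*

(a) $\gamma(n,k,0)=\Theta(\log(2n/k))$. *In particular, the relaxation of* [13] *has integrality gap $\Theta(\log n)$.*

(b) $\gamma(n,1,m)=\Theta(\log(2n/m))$.

(c) *If $km\le n$, then* $\gamma(n,k,m)=\Omega(\log(2n/(km)))$.

*The lower bounds hold for point sets in convex position.*

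*Proof.* For (c), put $h=\lfloor(n/(16km))^{1/3}\rfloor$. Use Theorem 11 if $h\ge9$, and $\gamma\ge1$ otherwise. Since $\gamma(n,k,0)\ge\gamma(n,k,1)$, the lower bounds in (a) and (b) follow. The upper bounds are Theorems 3 and 8. ∎

## 6 MWT without convex polygon cuts

For comparison, a simple example shows that the other three families do not suffice for Theorem 3.

**Proposition 13.** *The basic LP with all dominance, clique and odd-cycle cuts has integrality gap $\Omega(n)$.*

*Proof.* Put $s=n-2$. Place $u_1,\dots,u_s$ from left to right on a tiny, nearly flat arc at the origin that bulges upward. Add $a=(-1,1)$ and $b=(1,1)$. Then $f(S)=3s-1$. Every triangulation joins each $u_i$ to $a$ or $b$, and so has weight $\Omega(n)$. The only crossings involving an edge at $a$ or $b$ are those of $au_j$ with $bu_i$ for $i<j$.

Give value 1 to $ab$, $au_1$, $bu_s$ and the sides of the polygon $u_1\cdots u_s$. Give value $1/2$ to $au_2$, $au_{s-1}$, $au_s$, $bu_1$, $bu_2$ and $bu_{s-1}$. Give value $\alpha/l$ to each diagonal of the polygon with span $3\le l<s/2$, choosing $\alpha$ so that these values sum to $2s-7$. For large $s$ we have $\alpha\le1$. The total value is $3s-1$, and the weight is $O(1)$.

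The edges at $a$ and $b$ have a bipartite crossing graph and satisfy the crossing constraints. Their dominance cuts hold because of the six values $1/2$. For the diagonals of the polygon, the clique and odd-cycle cuts hold as in Lemma 9. Each diagonal is crossed by a chord of every span used, and these contribute at least $(2s-7)/s\ge1$. ∎

## 7 Conclusion

Convex polygon cuts bring the gap of the edge formulation down to $\Theta(\log n)$. In the worst case, a constant gap obtained by further valid cuts alone requires inequalities on a constant fraction of the points. A constant gap obtained by branching on edges alone requires exponentially many nodes.

When $k$ and $m$ both grow and $km=n^{1-o(1)}$, our upper and lower bounds need not match, and the exact trade-off remains open. It would also be interesting to know whether the analogous counting cuts for non-convex polygons give a constant gap.
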